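\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\dual}[2]{\langle#1,#2\rangle}

\title{Variational Poisson Denoising: the Critical Scale Penalty for a Sobolev Smoothness Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

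{\small\noindent\textbf{Abstract.}
Variational Poisson denoising returns the smoothest image which passes a likelihood ratio test on
each of many subsquares. The method is meant to produce, with a prescribed probability, an image at
least as smooth as the true one. This guarantee is usually deduced from feasibility of the true image.
We ask which thresholds the guarantee itself requires.
We consider $n\times n$ images with gray values in $\{0\}\cup[1,\Lambda]$, a discrete Sobolev objective
of order $\theta\in[0,1]$, and all squares of side $\ell\le\rho n$, where $\Lambda$ and $\rho\le1/3$
are fixed and $n\to\infty$.
The thresholds $\gamma\log(n^2/\ell^2)+100\log\log n$ give the guarantee with probability tending to
one, uniformly over these images, if $\gamma>\min(1/2+\theta,3/4)$. They fail to do so if $\gamma$ is
below this value. Feasibility would require $\gamma\ge1$.
A term of order $\log\log n$ is necessary as well. In particular, the customary calibration by a
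Gaussian quantile violates the guarantee with probability tending to one for a thin line on a black
background.\par}

\section{Introduction}\label{sec:intro}

Photon-limited imaging leads to the problem of recovering an image $\hat u$ on the pixel grid
$\Omega_n:=\{1,\ldots,n\}^2$ from independent counts
\[
	Z_i\sim\Poi(\hat u_i),\qquad i\in\Omega_n.
\]
One approach, going back to \cite{FMM2012,FMM2013}, is to minimize a measure of roughness $f$ over all
images which agree with the counts on a large system of regions.
Kanzow, Kr\"amer, Mehlitz, Wachsmuth, and Werner \cite{KKMWW} express this agreement through the
Kullback--Leibler divergence and solve the resulting problem, which has millions of constraints,
by augmented Lagrangian methods. The reason for accepting this computational effort is the
\emph{smoothness guarantee}: the reconstruction $\bar u$ should satisfy
\begin{equation}\label{eq:guarantee}
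	f(\bar u)\le f(\hat u)
\end{equation}
with a prescribed probability, whatever the true image is.

\subsection{Problem statement}\label{sec:problem}

We fix $\theta\in[0,1]$, $\Lambda\ge1$, and $\rho\in(0,1/3]$. The true image belongs to
\[
	\mathcal U_n:=\{\hat u\in\R^{\Omega_n}\,|\,\forall i\in\Omega_n\colon\,\hat u_i\in\{0\}\cup[1,\Lambda]\}.
\]
No regularity is assumed. For $\Lambda=255$, this class contains every $8$-bit image.
Let $s:=\lfloor\rho n\rfloor$, and let $\mathcal B$ consist of all axis-parallel squares $B\subset\Omega_n$
with side length $\ell_B\le s$. Writing $u(B):=\sum_{i\in B}u_i$, we consider
\begin{equation}\label{eq:VPD}\tag{VPD}
	\min_{u\in\R^{\Omega_n}}\quad f(u)\quad\text{s.t.}\quad
	\eta(Z(B),u(B))\le c_n(\ell_B)\quad\forall B\in\mathcal B
\end{equation}
with thresholds $c_n\colon\{1,\ldots,s\}\to(0,\infty)$. Here, $\eta(a,b):=b-a+a\log(a/b)$ for $a,b>0$,
$\eta(0,b):=b$ for $b\ge0$, and $\eta:=\infty$ otherwise. The objective is
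\begin{equation}\label{eq:objective}
	f(u):=\dual{u}{Au},\qquad A:=(n^{-2}I-\Delta)^\theta,
\end{equation}
where $\Delta$ is the five-point Laplacian on $\Z^2$ and images are extended by zero.
The feasible set is compact and convex, contains $Z$, and consists of nonnegative images.
As $f$ is strictly convex, \eqref{eq:VPD} has a unique solution $\bar u$.

By homogeneity of $\eta$, the constraints are those of the discretized model in \cite[Section~3.2]{KKMWW},
where $n=266$, $s=64$, and $\theta=0.01$. Up to a positive factor, \eqref{eq:objective} is the finite
difference version of the Sobolev penalty which is evaluated there by Fourier transform.
The thresholds in \cite{KKMWW} read
\begin{equation}\label{eq:gaussian}
	c_n(\ell)=\frac12\Bigl(q_n+\sqrt{2\log(n^2/\ell^2)+2}\Bigr)^2,
\end{equation}
where $q_n$ is a quantile of a multiscale statistic of Gaussian white noise.
This choice aims at making $\hat u$ feasible, which implies \eqref{eq:guarantee}.
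The reconstructions in \cite[Section~3.5]{KKMWW} are oversmoothed. Lower thresholds improve them,
but the guarantee is then regarded as lost.

However, feasibility of $\hat u$ is only sufficient for \eqref{eq:guarantee}. This leads to our question:
\emph{how large do the thresholds have to be for \eqref{eq:guarantee} itself to hold with high probability
for every $\hat u\in\mathcal U_n$?}

\subsection{Smoothness guarantees and multiscale calibration}

A guarantee of this kind was proved for wavelet soft thresholding in \cite{Donoho1995}, for frames in
\cite{HaltmeierMunk2014}, and for multiresolution constraints in \cite[Proposition~2.3]{FMM2013}.
In each case, the argument works on the event that the true signal satisfies every constraint.

The scale penalty in \eqref{eq:gaussian} originates in \cite{DuembgenSpokoiny2001}.
Scale-dependent critical values for likelihood ratio statistics were developed in
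\cite{Walther2010,RiveraWalther2013}. The Gaussian approximation behind \eqref{eq:gaussian} is
\cite[Theorem~2.5]{KMW2020}, which is stated for a constant baseline and for regions with many more than
$\log^{12}n$ pixels. By \cite[Theorem~2.6]{KMW2020}, the Gaussian quantiles of any fixed level remain
bounded as $n\to\infty$. These results control the maximum over all local tests, so they, too, concern
feasibility.

Thresholds below the maximum of the noise are known to suffice for good \emph{risk} bounds, see
\cite{DonohoJohnstone1994,DHL2017}. Confidence bounds for a single \emph{linear} functional which
avoid simultaneous coverage are studied in \cite{Batlle2023}. We are not aware of earlier work which
determines the thresholds needed for \eqref{eq:guarantee}.

\subsection{Our contributions}

The answer is governed by the constant
\[
	\gamma_\theta:=\min\Bigl(\frac12+\theta,\ \frac34\Bigr).
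\]
In the setting of Section~\ref{sec:problem}, we prove the following statements as $n\to\infty$.
\begin{enumerate}
	\item[(a)] If $c_n(\ell)\ge\gamma\log(n^2/\ell^2)+100\log\log n$ with $\gamma>\gamma_\theta$, then
		\eqref{eq:guarantee} holds with probability tending to one, uniformly over $\mathcal U_n$
		(Theorem~\ref{thm:main}).
	\item[(b)] If $c_n(1)\le\gamma\log(n^2)$ with $\gamma<\gamma_\theta$, and all thresholds are $O(\log n)$,
		then \eqref{eq:guarantee} fails with probability tending to one for a bright square on a black
		background (Theorem~\ref{thm:square}).
	\item[(c)] If $c_n(s)\le\kappa\log\log n$ with $\kappa<1$, then \eqref{eq:guarantee} fails with
		probability tending to one for a thin line on a black background, whatever the other thresholds are
		(Theorem~\ref{thm:line}).
\end{enumerate}
Uniform feasibility of the true image needs much more. It requires the leading constant $1$ at the
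smallest scale and a threshold of order $\log n$ at the largest one (Proposition~\ref{prop:infeasible}).

Thus, from the viewpoint of the guarantee, \eqref{eq:gaussian} is asymptotically miscalibrated at both ends.
At the smallest scale, it has leading constant $1$, whereas the critical constant for $\theta=0.01$ is $0.51$.
At the largest scale, it stays bounded, so its worst-case probability of \eqref{eq:guarantee} tends to zero.
The constant $100$ has not been optimized, and we make no claim for a fixed resolution such as $n=266$.

To prove (a), we first repair the true image, at a cost which can be bounded without any knowledge of how the
constraints overlap. We then recover this cost along two directions in which $f$ decreases and the
constraints hardly change. This is carried out in Section~\ref{sec:upper}.
Section~\ref{sec:lower} contains the two counterexamples and the comparison with feasibility,
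and Section~\ref{sec:conclusions} collects some final remarks.

\subsection{Notation}

We set $L:=\log n$. Constants denoted by $C$ or hidden in $\lesssim$ and $\gtrsim$ depend only on the fixed
parameters of the statement at hand. Throughout, $n$ is sufficiently large in terms of these parameters,
and $o(1)$ is uniform in the image and in the square under consideration.
We write $\norm{\cdot}$ for the Euclidean norm, $\#D$ and $\chi_D$ for the cardinality and the indicator of a
set $D$, and $|h|:=\max(|h_1|,|h_2|)$ for $h\in\Z^2$. The first coordinate of a pixel is its column,
and the second one is its row.

Given $\hat u\in\mathcal U_n$, the pixels in $S:=\{i\,|\,\hat u_i>0\}$ are called \emph{bright}, all other
points of $\Z^2$ are called \emph{black}, and $M:=\#S$. A \emph{boundary pixel} is a bright pixel with a black
point among its four neighbors. We denote by $\nu$ the largest number of boundary pixels no two of which
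share a row or a column. Finally,
\[
	g:=\chi_S\cdot A\hat u
\]
is half the gradient of $f$ at $\hat u$, restricted to the bright pixels.

\section{The guarantee without feasibility of the true image}\label{sec:upper}

\subsection{Basic estimates for the constraints and the objective}

Taylor's formula in the first argument gives, for $a\ge0$ and $b>0$,
\begin{equation}\label{eq:taylor}
	\frac{(a-b)^2}{2\max(a,b)}\le\eta(a,b)\le\frac{(a-b)^2}{2\min(a,b)}.
\end{equation}
In particular,
\begin{equation}\label{eq:width}
	\eta(a,b)\le k\quad\Longrightarrow\quad|a-b|\le\sqrt{2k\min(a,b)}+2k.
\end{equation}
The Chernoff bound for the Poisson distribution states that
\begin{equation}\label{eq:chernoff}
	\PP[\eta(Z(D),\hat u(D))>k]\le2e^{-k}\qquad\text{for }D\subset\Omega_n,\ k>0.
\end{equation}
Let $\mathcal D:=\mathcal B\cup\{B\setminus B'\,|\,B,B'\in\mathcal B\}$, so that $\#\mathcal D\le n^6$.
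By \eqref{eq:chernoff}, the event
\[
	E:=\{\forall D\in\mathcal D\colon\,\eta(Z(D),\hat u(D))\le7L\}
\]
has probability at least $1-2/n$. On $E$, each $D\in\mathcal D$ and each image $u$ with
$\eta(Z(D),u(D))\lesssim L$ satisfy
\begin{equation}\label{eq:crude}
	|Z(D)-\hat u(D)|+|u(D)-\hat u(D)|\lesssim\sqrt{L\,\hat u(D)}+L.
\end{equation}

The spectrum of $n^{-2}I-\Delta$ lies in $(0,9]$, where $\lambda/9\le\lambda^\theta\le9$. Hence,
\begin{equation}\label{eq:dirichlet}
	\frac19\sum_{i\sim j}(v_i-v_j)^2\le f(v)\le9\norm{v}^2,
\end{equation}
the sum being over unordered pairs of neighbors. We also need the following standard description of $A$.

\begin{lemma}\label{lem:kernel}
	There are weights $w_n(h)\ge0$, $h\in\Z^2\setminus\{0\}$, invariant under the symmetries of the square, with
	\begin{equation}\label{eq:kernel}
		(Av)_i=n^{-2\theta}v_i+\sum_hw_n(h)(v_i-v_{i+h}).
	\end{equation}
	They are nondecreasing in $n$, and their limit $w$ satisfies
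	\begin{equation}\label{eq:tails}
		\sum_{|h|\ge R}w(h)\lesssim R^{-2\theta}\quad(R\ge1),
		\qquad
		\sum_{k\ne0}|k|\,\sup_{l\in\Z}w(k,l)<\infty.
	\end{equation}
	If $\theta>0$, then $w_1(1,0)>0$.
\end{lemma}
\begin{proof}
	For $\theta=0$, take $w_n=0$. For $\theta=1$, take the indicator of the four neighbors of the origin.
	Let $0<\theta<1$, and let $p_t$ be the law of the difference $\xi_t$ of two independent $\Poi(t)$ variables.
	The kernel of $e^{t\Delta}$ is $p_t(h_1)p_t(h_2)$. Thus, the identity
	$\lambda^\theta=\frac{\theta}{\Gamma(1-\theta)}\int_0^\infty(1-e^{-t\lambda})t^{-1-\theta}\,\mathrm dt$
	yields \eqref{eq:kernel} with
	\[
		w_n(h)=\frac{\theta}{\Gamma(1-\theta)}\int_0^\infty e^{-t/n^2}p_t(h_1)p_t(h_2)\,t^{-1-\theta}\,\mathrm dt.
	\]
	Now, \eqref{eq:tails} follows by integration from $\PP[|\xi_t|\ge R]\le\min(1,2t/R^2)$,
	$\EE|\xi_t|\le\min(2t,\sqrt{2t})$, and $\sup_lp_t(l)\lesssim\min(1,t^{-1/2})$.
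\end{proof}

In particular, $\norm{A\hat u}_\infty\lesssim1$ holds uniformly over $\mathcal U_n$.

\subsection{Repairing violated constraints}

The next lemma produces an image close to $\hat u$ whose likelihood cannot be improved much by any step from a
given list. Its proof is the Kraft sum argument of Barron and Cover \cite{BarronCover1991}, which was used for
Poisson data in \cite{KolaczykNowak2004}. We apply it to a model centered at the true image, and we use the
optimality conditions to obtain feasibility. Functions of vectors are understood componentwise.

\begin{lemma}\label{lem:repair}
	Let $\beta\in[1/2,1)$, and let $\psi_1,\ldots,\psi_N\in\R^S$ be deterministic vectors with costs
	$k_1,\ldots,k_N\ge1$. Then there is a vector $u\in(0,\infty)^S$, depending on $Z$, such that
	\begin{equation}\label{eq:local}
		\dual{\psi_j}{Z}-\dual{e^{\psi_j}-1}{u}\le k_j\qquad\forall j\in\{1,\ldots,N\},
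	\end{equation}
	and such that $H:=\norm{\sqrt u-\sqrt{\hat u}}^2$ satisfies
	\[
		\EE\,e^{(1-\beta)H}\le\exp\Bigl(3\sum_{j=1}^Ne^{-\beta k_j}\Bigr).
	\]
\end{lemma}
\begin{proof}
	For $x\in\N_0^N$, let $u^x:=\hat u\exp(\sum_jx_j\psi_j)$ and $k(x):=\sum_jx_jk_j$, and set
	\[
		\lambda_x:=\sum_{i\in S}\bigl(Z_i\log(u^x_i/\hat u_i)-u^x_i+\hat u_i\bigr),
		\qquad
		H_x:=\norm{\sqrt{u^x}-\sqrt{\hat u}}^2.
	\]
	Since $\lambda_x\le\sum_{i\in S}\eta(Z_i,\hat u_i)$, the function $x\mapsto\lambda_x-k(x)$ has a maximizer $x^*$.
	We choose $u:=u^{x^*}$. Increasing $x^*_j$ by one cannot increase this function, which is \eqref{eq:local}.
	Comparison with $x=0$ gives $\lambda_{x^*}\ge k(x^*)$.

	For $a,b>0$, the weighted inequality of arithmetic and geometric means shows
	\[
		\beta a+(1-\beta)b-(1-\beta)(\sqrt a-\sqrt b)^2
		=(2\beta-1)a+2(1-\beta)\sqrt{ab}\ge a^\beta b^{1-\beta}.
	\]
	Therefore, for each fixed $x$,
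	\[
		\EE\,e^{\beta\lambda_x}
		=\exp\Bigl(\sum_{i\in S}\bigl((u^x_i)^\beta\hat u_i^{1-\beta}-\beta u^x_i-(1-\beta)\hat u_i\bigr)\Bigr)
		\le e^{-(1-\beta)H_x}.
	\]
	It follows that
	\[
		\EE\,e^{(1-\beta)H}
		\le\sum_x\EE\,e^{(1-\beta)H_x+\beta(\lambda_x-k(x))}
		\le\sum_xe^{-\beta k(x)}
		=\prod_{j=1}^N\frac1{1-e^{-\beta k_j}}.
	\]
	Finally, $-\log(1-y)\le3y$ holds for $0\le y\le e^{-1/2}$.
\end{proof}

A short list of step sizes is enough to turn \eqref{eq:local} into a bound on the divergence.
For fixed $\beta\in[1/2,1)$, let
\[
	\mathcal T:=\{\pm\beta^j\,|\,j\in\Z,\ n^{-2}\le\beta^j\le n\},\qquad\text{so that }\#\mathcal T\lesssim L.
\]

\begin{lemma}\label{lem:steps}
	Let $a\in\{0,1,\ldots,n^3\}$, $b>0$, and $1\le k\le10L$. If $\varphi(t):=at-b(e^t-1)$ is at most $k$
	on $\mathcal T$, then $\eta(a,b)\le k/\beta$.
\end{lemma}
\begin{proof}
	The function $\varphi$ is concave, $\varphi(0)=0$, and its supremum $\eta(a,b)$ is reached at
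	$t^*:=\log(a/b)\in[-\infty,\infty)$. Let $t_-\le2n^{-2}$ and $t_+\ge n/2$ be the smallest and the largest positive
	element of $\mathcal T$.

	If $t_-\le|t^*|\le t_+$, some $t\in\mathcal T$ satisfies $t/t^*\in[\beta,1]$, and concavity gives
	$k\ge\varphi(t)\ge\beta\eta(a,b)$.
	If $|t^*|<t_-$, then $\eta(a,b)=a(e^{-t^*}-1+t^*)\le at_-^2\le1$.
	If $t^*<-t_+$, then $a<be^{-t_+}$, so
	\[
		k\ge\varphi(-t_+)\ge b\bigl(1-(1+t_+)e^{-t_+}\bigr)\ge\beta b\ge\beta\eta(a,b).
	\]
	The case $t^*>t_+$ is impossible, since it implies $a\ge1$ and $\varphi(t_+)\ge a(t_+-1)>k$.
\end{proof}

\subsection{Two directions of descent}

The first direction is $-g/\norm{g}$. By the Cauchy--Schwarz inequality, it changes the mass of a square $B$
by at most $\sqrt{\#(B\cap S)}$, which is at most one standard deviation of $Z(B)$.
The resulting decrease of $f$ is of order $\norm{g}$, and the next lemma is where $\gamma_\theta$ enters.

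\begin{lemma}\label{lem:gradient}
	Every $\hat u\in\mathcal U_n$ satisfies $\norm{g}\gtrsim M^{1-\gamma_\theta}$.
\end{lemma}
\begin{proof}
	Let $M\ge1$. We have to show both $\norm{g}\gtrsim M^{1/2-\theta}$ and $\norm{g}\gtrsim M^{1/4}$.

	The Fourier transform of $\hat u$, a function on $[-\pi,\pi]^2$, is bounded by $\sqrt M\norm{\hat u}$.
	Hence, the disk of radius $M^{-1/2}$ around the origin contributes at most $\norm{\hat u}^2/(4\pi)$ to
	$\norm{\hat u}^2$ in Parseval's identity. Outside this disk, the symbol of $A$ is $\gtrsim M^{-\theta}$. Thus,
	\[
		\norm{g}\norm{\hat u}\ge\dual{g}{\hat u}=f(\hat u)\gtrsim M^{-\theta}\norm{\hat u}^2,
	\]
	and $\norm{\hat u}\ge\sqrt M$ gives the first estimate. For $\theta=0$, it implies the second one.

	Let $\theta>0$ and $W:=\sum_hw(h)$, and let $X$ be the random walk with step law $w/W$ and $X_0=0$.
	The four rotations of the quadrant $G:=\{h\,|\,h_1<0,\,h_2\ge0\}$ partition $\Z^2\setminus\{0\}$.
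	For $k\ge1$, we have $\PP[X_k=0]\le\max_hw(h)/W\le1/4$, and so $\PP[X_k\in G]\ge3/16$.
	Consequently, $X$ visits $G$ infinitely often with positive probability, and then almost surely by the
	Hewitt--Savage zero-one law. We can therefore fix $R\in\N$ such that, with probability at least
	$1-1/(2\Lambda)$, the walk enters $G$ within $R$ steps without having left $[-R,R]^2$.
	Let $\tau$ be the minimum of $R$ and the first time at which $X$ is in $G$ or outside $[-R,R]^2$.

	Suppose that $i$ is bright and that $i+(G\cap[-R,R]^2)$ is black. With
	$y_j:=\sum_hw(h)(\hat u_j-\hat u_{j+h})$, optional stopping gives
	\[
		1\le\hat u_i=\EE\,\hat u_{i+X_\tau}+\frac1W\,\EE\sum_{k<\tau}y_{i+X_k}
		\le\frac12+\frac RW\max_{|j-i|\le R}\max(y_j,0).
	\]
	Hence, $y_j\ge W/(2R)$ for some $j$ with $|j-i|\le R$. This pixel is bright since $y\le0$ at black points.
	By Lemma~\ref{lem:kernel}, $\norm{A\hat u-y}_\infty=o(1)$, so $g_j\ge W/(4R)$.
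	The same conclusion holds if $G$ is replaced by its reflection $\{h\,|\,h_1<0,\,h_2\le0\}$.

	After transposing the image if necessary, $S$ meets at least $\sqrt M$ rows. Split the rows into bands
	of $2R+1$ consecutive rows. In each band which meets $S$, take a leftmost bright pixel $i$.
	The band contains the $R$ rows above $i$ or the $R$ rows below $i$, so the previous paragraph applies to $i$.
	Each pixel $j$ is obtained from at most three bands. Thus, $\norm{g}^2\gtrsim\sqrt M$.
\end{proof}

The second direction moves mass from bright to black pixels. It is useful when $S$ has a ragged boundary.

\begin{lemma}\label{lem:transport}
	There is a constant $a_0>0$ such that each $\hat u\in\mathcal U_n$ admits a vector
	$d\in\{-1,0,1\}^{\Omega_n}$ which is nonnegative outside $S$ and satisfies
	\[
		\dual{A\hat u}{d}\le-a_0(\nu-4),\qquad\norm{d}^2\le2\nu,\qquad|d(B)|\le4\quad\forall B\in\mathcal B.
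	\]
\end{lemma}
\begin{proof}
	We claim that there are constants $R\in\N$ and $a_1>0$ with the following property.
	If $p$ is a boundary pixel with black neighbor $j$, then some bright pixel $i$ with $|i-p|\le R$ satisfies
	\begin{equation}\label{eq:gap}
		(A\hat u)_i-(A\hat u)_j\ge a_1.
	\end{equation}
	For $\theta=0$, take $i=p$. For $\theta>0$, \eqref{eq:kernel} gives $(A\hat u)_j\le-w_1(1,0)$.
	Let $i$ maximize $\hat u_i-\Lambda|i-p|/R$ over $\Z^2$. The maximum is at least $\hat u_p\ge1$, so $i$ is
	bright and $|i-p|\le R$. Moreover, $\hat u_{i+h}-\hat u_i\le\Lambda\min(1,|h|/R)$ for all $h$. Hence,
	\[
		(A\hat u)_i\ge-\Lambda\sum_hw(h)\min(1,|h|/R)\ge-\tfrac12w_1(1,0)
	\]
	for sufficiently large $R$, which proves the claim.

	Take $\nu$ boundary pixels in distinct rows and columns, and discard those, at most four, which lie in an
	outermost row or column of $\Omega_n$. Greedy selection leaves at least $(\nu-4)/(8R+1)$ pixels $p$, any two
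	of which differ by more than $2R$ in both coordinates. For each of them, set $d_i:=-1$ and $d_j:=1$ for a
	pair $(i,j)$ as in \eqref{eq:gap}. All other entries of $d$ are zero.
	The first two estimates follow. A pair contributes to $d(B)$ only if it is separated by one of the four
	straight lines bounding $B$, and each of these lines separates at most one pair.
\end{proof}

\subsection{Counting essentially different squares}

Near black regions, two almost identical squares can contain disjoint sets of bright pixels.
We show that $\nu$ also controls the number of additional constraints which arise in this way.

We use \cite[Theorem~1.1]{ADEP2021}, which extends a result of \cite{BPR2013}: if $\mathcal P$ is a finite
subfamily of a family $\mathcal F$ of pseudo-disks, then at most $C\,\#\mathcal P\,k^3$ distinct sets of the
form $\{P\in\mathcal P\,|\,P\cap F\ne\emptyset\}$, $F\in\mathcal F$, have between $1$ and $k$ elements.
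Here, $C$ is absolute. Axis-parallel squares without collinear sides are pseudo-disks, because their boundaries
cross at most twice. Represent pixels by tiny squares around their centers and members of $\mathcal B$ by squares
with half-integer corners, and translate all of them slightly. For $Y\subset\Omega_n$ and $k\ge1$, this gives
\begin{equation}\label{eq:pseudodisks}
	\#\{B\cap Y\,|\,B\in\mathcal B,\ \#(B\cap Y)\le k\}\le1+C\,\#Y\,k^3.
\end{equation}
The second half of the next proof is the sampling argument of \cite{Dudley1978}. It yields a weak form of the
shallow packing lemma from \cite{DEG2016,Mustafa2016}.

\begin{lemma}\label{lem:net}
	Let $S\ne\emptyset$, let $\ell\le s$ and $m$ belong to $\{1,2,4,\ldots\}$, and set
	\[
		\mathcal B_{\ell,m}:=\{B\in\mathcal B\,|\,\ell\le\ell_B<2\ell,\ m/2<\#(B\cap S)\le m\}.
	\]
	There is a subfamily $\mathcal N_{\ell,m}\subset\mathcal B_{\ell,m}$ with
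	\[
		\#\mathcal N_{\ell,m}\lesssim L^{17}\Bigl(\frac M{\ell^2}+\frac{\nu n}\ell\Bigr)
	\]
	such that each $B\in\mathcal B_{\ell,m}$ admits some $B'\in\mathcal N_{\ell,m}$ with
	$\#((B\triangle B')\cap S)\le m/L^3$.
\end{lemma}
\begin{proof}
	Let $V$ be the set of bright pixels covered by $\mathcal B_{\ell,m}$. We first show
	\begin{equation}\label{eq:V}
		\#V\lesssim mL\Bigl(\frac M{\ell^2}+\frac{\nu n}\ell\Bigr).
	\end{equation}
	By K\"onig's matching theorem, there are $\nu$ rows and columns in total, called \emph{lines} below, which cover
	all boundary pixels. Cover $\Omega_n$ by a grid of $\lceil n/\ell\rceil^2$ disjoint cells of side $\ell$, and
	let $\nu_Q$ be the number of lines which meet the cell $Q$. A rectangle which meets no line is entirely bright
	or entirely black. Therefore,
	\begin{equation}\label{eq:cells}
		\sum_{Q\colon Q\cap S\ne\emptyset}(1+\nu_Q)\le\frac M{\ell^2}+2\nu\lceil n/\ell\rceil.
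	\end{equation}
	If a square of side at least $\ell$ meets $Q$, it contains a corner of $Q$. Hence, each $i\in V\cap Q$ spans,
	together with some corner of $Q$, a rectangle with at most $m$ bright pixels.
	By symmetry, it suffices to treat the lower left corner. Let $F$ be the set of all $i\in Q$ with this property
	for that corner. Within $Q$, the set $F$ is closed under moving down or to the left.

	Cut $Q$ along both sides of each line. This gives a $p\times p'$ array of boxes with $p+p'\le2\nu_Q+2$.
	In each column of the array, the boxes contained in $F$ hold at most $m$ bright pixels in total, as one sees from
	the upper right pixel of the highest one. Each ascending diagonal of the array has at most one box which meets $F$
	without being contained in it. Consider such a box. If its width or height is one, it contains at most $m$
	pixels of $F\cap S$. Otherwise, it meets no line, and we may assume that it is entirely bright.
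	Its pixel in relative position $(a,b)$ then lies in $F$ only if $ab\le m$, which leaves at most $m(1+L)$ pixels.
	Altogether, $\#(F\cap S)\lesssim(1+\nu_Q)mL$, and \eqref{eq:cells} yields \eqref{eq:V}.

	Now, let $\mathcal N_{\ell,m}$ be a maximal subfamily in which any two members differ in more than $m/L^3$ bright
	pixels. It has the required approximation property. Form $Y\subset V$ by retaining each pixel independently
	with probability $\pi_0:=\min(1,7L^4/m)$. With probability at least $1-n^6e^{-7L}$, the sets $B\cap Y$,
	$B\in\mathcal N_{\ell,m}$, are distinct. By Markov's inequality, $\#Y\le4\pi_0\#V$ holds with probability at
	least $3/4$. Applying it twice more, at least half of the members satisfy $\#(B\cap Y)\le28L^4$ with probability
	at least $1/2$. Thus, some $Y$ has all three properties, and \eqref{eq:pseudodisks} gives
	$\#\mathcal N_{\ell,m}\lesssim1+L^{12}\pi_0\#V$. The claim follows from \eqref{eq:V} and $\nu\ge1$.
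\end{proof}

\subsection{Uniform validity of the guarantee}

We can now prove the main result.

\begin{theorem}\label{thm:main}
	In the setting of Section~\ref{sec:problem}, let $\gamma>\gamma_\theta$, and assume that
	\begin{equation}\label{eq:thresholds}
		c_n(\ell)\ge\gamma\log(n^2/\ell^2)+100\log\log n\qquad\forall\ell\in\{1,\ldots,s\}.
	\end{equation}
	Then
	\[
		\lim_{n\to\infty}\ \inf_{\hat u\in\mathcal U_n}\PP[f(\bar u)\le f(\hat u)]=1.
	\]
\end{theorem}
\begin{proof}
	Lowering the thresholds cannot decrease $f(\bar u)$. Thus, we may assume that $\gamma\le1$ and that equality
	holds in \eqref{eq:thresholds}. Then $100\log L\le c_n(\ell)\le3L$.

	A nonempty set $B\cap S$ is determined by its bounding rectangle, so there are at most $M^4$ such sets.
	If $M\le L^{20}$, then \eqref{eq:chernoff} shows that $\hat u$ is feasible with probability at least
	$1-2L^{-20}$. From now on, let $M>L^{20}$. Lemma~\ref{lem:gradient} and $\norm{g}_\infty\lesssim1$ give
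	\begin{equation}\label{eq:gsize}
		L^5\lesssim\norm{g}\lesssim n.
	\end{equation}
	We construct, with probability $1-o(1)$, a feasible image $u^*$ with $f(u^*)<f(\hat u)$.

	\emph{Step 1: Repair.}
	Fix $\beta\in[3/4,1)$ with $\beta^3\gamma\ge\gamma_\theta$. Let $\mathcal N$ be the union of the families from
	Lemma~\ref{lem:net}, of which $O(L^2)$ are nonempty. We apply Lemma~\ref{lem:repair} to the restrictions to $S$
	of the following vectors, where $t$ runs through $\mathcal T$:
	\begin{itemize}
		\item $t\chi_B$ for $B\in\mathcal N$, with cost $\beta^2c_n(\ell_B)$;
		\item $t\chi_D$ for $D\in\mathcal D$, with cost $10L$;
		\item $tg$, with cost $1$.
	\end{itemize}
	Extend the resulting vector $u$ by zero. As $100\beta^3>42$, we have
	$e^{-\beta^3c_n(\ell_B)}\le(\ell_B/n)^{2\gamma_\theta}L^{-42}$.
	Furthermore, $1/2\le\gamma_\theta\le1$ and $M\le n^2$ imply
	\[
		\Bigl(\frac M{\ell^2}+\frac{\nu n}\ell\Bigr)\Bigl(\frac\ell n\Bigr)^{2\gamma_\theta}
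		\le Mn^{-2\gamma_\theta}+\nu\le M^{1-\gamma_\theta}+\nu\lesssim\norm{g}+\nu.
	\]
	Summing over $O(L)$ step sizes and $O(L^2)$ families, we obtain
	$\sum_je^{-\beta k_j}\lesssim L+L^{-22}(\norm{g}+\nu)$.
	Set $K:=(\log L)^{1/4}$. By Lemma~\ref{lem:repair} and the inequalities of Markov and Chebyshev, with probability at least
	$1-3/n-4\Lambda/K^2$, the event $E$ occurs and
	\begin{equation}\label{eq:good}
		H\lesssim L+L^{-22}(\norm{g}+\nu),\qquad\dual{g}{Z-\hat u}\le\tfrac12K\norm{g}.
	\end{equation}
	We work on this event. There, $Z(D)\le n^3$ for $D\in\mathcal D$, so \eqref{eq:local} and
	Lemma~\ref{lem:steps} yield
	\begin{equation}\label{eq:netfeasible}
		\eta(Z(B),u(B))\le\beta c_n(\ell_B)\quad\forall B\in\mathcal N,
		\qquad
		\eta(Z(D),u(D))\le14L\quad\forall D\in\mathcal D.
	\end{equation}
	For sets disjoint from $S$, these bounds are trivial. In particular, \eqref{eq:crude} holds for $u$ and all
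	$D\in\mathcal D$. For single pixels, it gives $\norm{u}_\infty\lesssim L$, and hence
	\begin{equation}\label{eq:l2}
		\norm{u-\hat u}^2\lesssim LH.
	\end{equation}

	By \eqref{eq:gsize}, there is some $t\in\mathcal T$ with $\beta\le t\norm{g}\le1$. We use \eqref{eq:local} for
	$-tg$, together with $e^{-y}-1\le-y+y^2$ for $|y|\le1$ and
	$u_i\le2\hat u_i+2(\sqrt{u_i}-\sqrt{\hat u_i})^2$. This gives
	\begin{equation}\label{eq:linear}
		\dual{g}{u-Z}\le\frac1t+t\sum_iu_ig_i^2
		\le\Bigl(\frac1\beta+2\Lambda\Bigr)\norm{g}+2\norm{g}_\infty H.
	\end{equation}

	\emph{Step 2: Descent.}
	Let $\varepsilon:=L^{-4}$, take $d$ from Lemma~\ref{lem:transport}, and define
	\[
		u^*:=(1-\varepsilon)u+\varepsilon\hat u+\frac\varepsilon2d-K\frac g{\norm{g}}.
	\]
	Since $u-\hat u$ is supported in $S$,
	\[
		f(u^*)-f(\hat u)
		=2(1-\varepsilon)\dual{g}{u-\hat u}+\varepsilon\dual{A\hat u}{d}-2K\norm{g}+f(u^*-\hat u).
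	\]
	By \eqref{eq:good} and \eqref{eq:linear}, the first term is at most $(K+C)\norm{g}+CH$.
	By \eqref{eq:dirichlet} and \eqref{eq:l2}, the last one is at most $C(LH+\varepsilon^2\nu+K^2)$.
	Inserting the bounds for $H$ and $\dual{A\hat u}{d}$, we arrive at
	\[
		f(u^*)-f(\hat u)\le-(K-C)\norm{g}-(a_0L^{-4}-CL^{-8})\nu+CL^2.
	\]
	This is negative due to \eqref{eq:gsize} and $K\to\infty$.

	\emph{Step 3: Feasibility.}
	By \eqref{eq:gsize}, $K\norm{g}_\infty/\norm{g}\le\varepsilon/2$. As $\hat u\ge1$ on $S$ and $d\ge0$ outside $S$,
	we obtain $u^*\ge(1-\varepsilon)u\ge0$. Moreover, each $B\in\mathcal B$ satisfies
	\begin{equation}\label{eq:shift}
		|u^*(B)-(1-\varepsilon)u(B)-\varepsilon\hat u(B)|
		\le2\varepsilon+\min\bigl(\varepsilon\hat u(B),K\sqrt{\hat u(B)}\bigr).
	\end{equation}
	Fix $B$, and write $c:=c_n(\ell_B)$. If $B\cap S=\emptyset$, then $\eta(Z(B),u^*(B))=u^*(B)\le2\varepsilon\le c$.
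	Otherwise, $B$ belongs to some $\mathcal B_{\ell,m}$, and we choose $B'\in\mathcal N_{\ell,m}$ as in
	Lemma~\ref{lem:net}. Note that $c_n(\ell_{B'})\le c+\log4=(1+o(1))c$.

	\emph{Case 1:} Let $m<L^3$. Then $B\cap S=B'\cap S$, so \eqref{eq:netfeasible} gives
	$\eta(Z(B),u(B))\le(\beta+o(1))c$. Furthermore, $\hat u(B)$ and $Z(B)$ are $\lesssim L^3$, and \eqref{eq:shift}
	gives $u^*(B)\le u(B)+1$. Therefore,
	\[
		\eta(Z(B),u^*(B))-\eta(Z(B),u(B))
		=u^*(B)-u(B)+Z(B)\log\frac{u(B)}{u^*(B)}\le1+2\varepsilon Z(B)\le2.
	\]
	Since $c\to\infty$, the constraint for $B$ is satisfied.

	\emph{Case 2:} Let $m\ge L^3$. We have $\hat u(B)>m/2$ and $\hat u(B\triangle B')\le\Lambda m/L^3$.
	By \eqref{eq:crude}, each of $Z(B)$, $Z(B')$, and $u(B')$ equals $(1+o(1))\hat u(B)$.
	Hence, \eqref{eq:netfeasible} and the first inequality in \eqref{eq:taylor} give
	\[
		|Z(B')-u(B')|\le(\sqrt\beta+o(1))\sqrt{2c\,\hat u(B)}.
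	\]
	For $D=B\setminus B'$ and $D=B'\setminus B$, \eqref{eq:crude} yields
	$|Z(D)-u(D)|\lesssim\sqrt m/L+L=o(\sqrt m)$.
	By \eqref{eq:crude} and \eqref{eq:shift}, $|u^*(B)-u(B)|\le(K+1)\sqrt{\hat u(B)}$, and $K=o(\sqrt c)$.
	Adding these estimates, we find
	\[
		|Z(B)-u^*(B)|\le(\sqrt\beta+o(1))\sqrt{2c\,\hat u(B)}=o(\hat u(B)).
	\]
	The second inequality in \eqref{eq:taylor} now gives $\eta(Z(B),u^*(B))\le(\beta+o(1))c\le c$.

	Thus, $u^*$ is feasible, and $f(\bar u)\le f(u^*)<f(\hat u)$.
\end{proof}

\section{Failure of the guarantee for smaller thresholds}\label{sec:lower}

Both counterexamples are binary images supported in $Q_0:=\{s+1,\ldots,2s\}^2$.
Since $3s\le n\lesssim s$, the set $\Omega_n\setminus Q_0$ can be covered by $O(1)$ squares of side $s$ which
lie in $\Omega_n$ and are disjoint from $Q_0$. For a feasible image $u$, we write $\delta:=u-\hat u$, so that
\begin{equation}\label{eq:expansion}
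	f(u)-f(\hat u)=2\dual{A\hat u}{\delta}+f(\delta).
\end{equation}
In each example, the constraints limit the linear term, while those violated by $\hat u$ force the quadratic
term to be larger.

\subsection{Optimality of the leading constant}

For fixed $a>0$, let $k_a$ be the smallest integer $k>3$ with $\eta(k,3)>aL$.
Then $k_a=O(L/\log L)$ and $k_a\log k_a\le aL+O(k_a)$. Consequently,
\begin{equation}\label{eq:outlier}
	\PP[\Poi(1)\ge k_a]\ge e^{-1}k_a^{-k_a}\ge n^{-a-o(1)}.
\end{equation}
By monotonicity, $\eta(z,b)>aL$ whenever $z\ge k_a$ and $b\le3$.

\begin{theorem}\label{thm:square}
	In the setting of Section~\ref{sec:problem}, let $0<\gamma<\gamma_\theta$. Assume that
	$c_n(1)\le\gamma\log(n^2)$ and $\max_\ell c_n(\ell)=O(\log n)$. Then, for $\hat u=\chi_{Q_0}$,
	\[
		\lim_{n\to\infty}\PP[f(\bar u)\le f(\hat u)]=0.
	\]
\end{theorem}
\begin{proof}
	We work on $E$, and let $u$ be feasible. Then \eqref{eq:crude} holds for all squares in $\mathcal B$.
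	In particular, $u(\Omega_n\setminus Q_0)\lesssim L$. Every rectangle $P\subset Q_0$ which contains a corner
	of $Q_0$ is the intersection of $Q_0$ with a square from $\mathcal B$ of side $s$. Hence,
	\begin{equation}\label{eq:corner}
		|\delta(P)|\lesssim L\sqrt{\#P}.
	\end{equation}
	By \eqref{eq:kernel},
	\[
		g=n^{-2\theta}\chi_{Q_0}+\sum_hw_n(h)\chi_{Q_0\setminus(Q_0-h)}.
	\]
	The set $Q_0\setminus(Q_0-h)$ is the union of a horizontal and a vertical strip along the sides of $Q_0$,
	each with at most $n\min(|h|,n)$ pixels. Estimate \eqref{eq:corner} applies to both strips and to their
	intersection. Using $\norm{A\hat u}_\infty\lesssim1$ outside $Q_0$, we obtain
	\[
		|\dual{A\hat u}{\delta}|\lesssim L\Bigl(1+n^{1-2\theta}+\sqrt n\sum_hw(h)\sqrt{\min(|h|,n)}\Bigr).
	\]
	By \eqref{eq:tails}, the sum is $\lesssim\sum_{1\le2^j\le n}2^{j(1/2-2\theta)}\lesssim L\max(1,n^{1/2-2\theta})$.
	Thus,
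	\begin{equation}\label{eq:gainsquare}
		|\dual{A\hat u}{\delta}|\lesssim L^2\max(n^{1/2},n^{1-2\theta})=L^2n^{2-2\gamma_\theta}.
	\end{equation}

	Place $\gtrsim n^2/L^2$ disjoint squares of side $\lceil L\rceil$ in $Q_0$. Call such a square marked if its
	lower left pixel $i$ satisfies $Z_i\ge k_{2\gamma}$. The number of marked squares is binomial.
	By \eqref{eq:outlier}, it is at least $n^{2-2\gamma-o(1)}$ with probability tending to one.
	In a marked square, the constraint for the pixel $i$ forces $u_i>3$. On the other hand, \eqref{eq:crude} shows
	that the mean of $u$ over this square is $1+o(1)$, so $u_j\le2$ for one of its pixels $j$.
	A path of at most $2\lceil L\rceil$ edges joins $i$ and $j$ inside the square.
	Along it, the squared increments of $\delta$ add up to at least $1/(2\lceil L\rceil)$.
	By \eqref{eq:dirichlet}, $f(\delta)\ge n^{2-2\gamma-o(1)}$.
	Since $\gamma<\gamma_\theta$, \eqref{eq:expansion} and \eqref{eq:gainsquare} give $f(u)>f(\hat u)$.
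\end{proof}

\subsection{Necessity of the iterated logarithm}

Let $J:=\lfloor\sqrt s\rfloor$. For $t,k\in\{1,\ldots,J\}$, define
\[
	I_{t,k}:=\{(s+(t-1)J+x,\ s+t)\,|\,1\le x\le k\},\qquad S:=\bigcup_{t=1}^JI_{t,J}.
\]
Thus, $S\subset Q_0$ is a digital line of slope $1/J$. It consists of the $J$ horizontal \emph{bars} $I_{t,J}$
and has at most one pixel in each column. A square of the largest size can cut off any initial segment $I_{t,k}$
of a bar. In this way, the single threshold $c_n(s)$ is applied to segments of all lengths.

\begin{theorem}\label{thm:line}
	In the setting of Section~\ref{sec:problem}, let $0<\kappa<1$, and assume that $c_n(s)\le\kappa\log\log n$.
	Then, for $\hat u=\chi_S$ with $S$ as above,
	\[
		\lim_{n\to\infty}\PP[f(\bar u)\le f(\hat u)]=0.
	\]
\end{theorem}
\begin{proof}
	Set $c:=\kappa\log L$. By Chebyshev's inequality, we may assume that $|Z(S)-J^2|\le Jc$.
	Let $u$ be feasible, and set $\sigma^2:=\sum_{i\in S}\delta_i^2$. We first show
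	\begin{equation}\label{eq:linebound}
		f(u)-f(\hat u)\ge\frac{\sigma^2}{36}-CJc^2.
	\end{equation}

	The pixels of $Q_0$ above the $t$-th bar lie in the square of side $s$ with lower right pixel $(s+tJ,s+t+1)$.
	Those below it lie in the square of side $s$ with upper left pixel $(s+(t-1)J+1,s+t-1)$.
	Both squares are black and lie in $\Omega_n$. One further such square covers the columns of $Q_0$ to the
	right of $S$. Hence, $\Omega_n\setminus S$ is covered by $O(J)$ black squares $B$ of side $s$, and each of them
	satisfies $u(B)=\eta(0,u(B))\le c$. As $u\ge0$, it follows that
	\begin{equation}\label{eq:dark}
		\sum_{i\notin S}u_i\lesssim Jc,\qquad\sum_{i\notin S}u_i^2\lesssim Jc^2.
	\end{equation}
	The constraint for $Q_0$, together with \eqref{eq:width} and \eqref{eq:dark}, gives $|\delta(S)|\lesssim Jc$.

	For $i\in S$, \eqref{eq:kernel} can be written as $(A\hat u)_i=a_n+r_i$, where
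	\[
		a_n:=n^{-2\theta}+\sum_{h\colon h_2\ne0}w_n(h),
		\qquad
		r_i:=\sum_{k\ne0}\Bigl(w_n(k,0)-\sum_lw_n(k,l)\hat u_{i+(k,l)}\Bigr).
	\]
	Each column contains at most one bright pixel. So, the $k$-th term of $r_i$ is bounded in absolute value by
	$\sup_lw(k,l)$, and it vanishes if $i+(k,0)$ lies in the same bar as $i$.
	The latter condition fails for at most $|k|$ pixels of each bar. By \eqref{eq:tails},
	$\sum_{i\in S}|r_i|\lesssim J$ and $\max_i|r_i|\lesssim1$, whence $\sum_{i\in S}r_i^2\lesssim J$.
	As $a_n\lesssim1$, we conclude that
	\[
		|\dual{A\hat u}{\delta}|\lesssim Jc+\sqrt J\,\sigma.
	\]
	The upper neighbor of each pixel in $S$ is black. Thus, \eqref{eq:dirichlet} and \eqref{eq:dark} give
	\[
		f(\delta)\ge\frac19\sum_{i\in S}(\delta_i-u_{i+(0,1)})^2\ge\frac{\sigma^2}{18}-CJc^2.
	\]
	Now, \eqref{eq:linebound} follows from \eqref{eq:expansion} and Young's inequality.

	It remains to bound $\sigma$ from below. Let $x:=\sqrt{2c}+2$ and $\sqrt J\le k\le J$, and consider the event
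	\[
		F_{t,k}:=\{Z(I_{t,k})\le k-x\sqrt k\}.
	\]
	Let $B$ be the square of side $s$ whose lower right pixel is the last pixel of $I_{t,k}$.
	Then $B\in\mathcal B$ and $B\cap S=I_{t,k}$. On $F_{t,k}$, the inequality $u(B)>k-\sqrt k$ would imply
	\[
		\eta(Z(B),u(B))\ge\eta(Z(B),k-\sqrt k)\ge\tfrac12(x-1)^2>c
	\]
	by \eqref{eq:taylor}. Since $u(I_{t,k})\le u(B)$, we have $\delta(I_{t,k})\le-\sqrt k$ on $F_{t,k}$.
	Hardy's inequality, applied to each bar, gives
	\[
		4\sigma^2\ge\sum_{t=1}^J\sum_{k=1}^J\frac{\delta(I_{t,k})^2}{k^2}\ge\sum_{t=1}^JY_t,
		\qquad
		Y_t:=\sum_{\sqrt J\le k\le J}\frac{\chi_{F_{t,k}}}k.
	\]
	The variables $Y_t$ do not depend on $u$. They are independent, identically distributed, and bounded by $1+L$.
	With $\Phi$ denoting the standard normal distribution function, the Berry--Esseen theorem yields
	\[
		\PP[F_{t,k}]\ge\Phi(-x)-CJ^{-1/4}=L^{-\kappa-o(1)}.
	\]
	Hence, $\EE Y_t\ge L^{1-\kappa-o(1)}$. By Chebyshev's inequality, with probability tending to one, every
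	feasible $u$ satisfies $\sigma^2\ge JL^{1-\kappa-o(1)}$. As $\kappa<1$ and $c^2\le(\log L)^2$, the right-hand
	side of \eqref{eq:linebound} is positive.
\end{proof}

\begin{corollary}\label{cor:gaussian}
	In the setting of Section~\ref{sec:problem}, let the thresholds be given by \eqref{eq:gaussian} with a bounded
	sequence $\{q_n\}$. Then $\inf_{\hat u\in\mathcal U_n}\PP[f(\bar u)\le f(\hat u)]\to0$ as $n\to\infty$.
\end{corollary}
\begin{proof}
	Since $s/n\to\rho$, the sequence $\{c_n(s)\}$ is bounded, and Theorem~\ref{thm:line} applies.
\end{proof}

\subsection{Comparison with feasibility}

Finally, we confirm that Theorem~\ref{thm:main} cannot be obtained from feasibility of the true image.

\begin{proposition}\label{prop:infeasible}
	Let $0<a<1$, and assume that $c_n(1)\le a\log(n^2)$ or that $c_n(s)\le a\log n$. Then there are binary images
	which are infeasible for \eqref{eq:VPD} with probability tending to one when they are the true image.
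\end{proposition}
\begin{proof}
	In the first case, take $\hat u=\chi_{Q_0}$. By \eqref{eq:outlier} and independence, some pixel satisfies
	$Z_i\ge k_{2a}$ with probability tending to one, and its constraint is violated.
	In the second case, take the indicator of $\{(s+t,s+t)\,|\,1\le t\le s\}$. With probability tending to one,
	one of these $s$ pixels satisfies $Z_i\ge k_a$. The square of side $s$ with lower right pixel $i$ contains no
	other bright pixel, so its constraint is violated.
\end{proof}

\section{Concluding remarks}\label{sec:conclusions}

For the pixel model with the objective \eqref{eq:objective}, $\theta\in[0,1]$, and gray values in
$\{0\}\cup[1,\Lambda]$, the smoothness guarantee has its own calibration. The critical coefficient of the scale
penalty is $\min(1/2+\theta,3/4)$, and the largest squares need a threshold of order $\log\log n$.
The two regimes of the coefficient are visible in \eqref{eq:gainsquare}. For $\theta<1/4$, the main decrease
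of the objective comes from dimming a bright object as a whole. For $\theta>1/4$, it comes from dimming a thin
layer along its edge.

The thresholds \eqref{eq:thresholds} are deterministic and depend on the side length only. Hence, the affine
reformulation and the augmented Lagrangian methods of \cite{KKMWW} apply to them without change.
Our results leave open the case $\gamma=\gamma_\theta$ and the best coefficient of $\log\log n$, which lies
between $1$ and $100$. A much smaller upper bound for it, with explicit error terms, would be needed to choose
thresholds at practical resolutions. We have also not treated the total variation objective, arbitrarily small
positive gray values, or the undiscretized model.

\end{document}
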